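# A short proof of the Kantorovich theorem for metrically regular generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the Kantorovich-type theorem of Adly, Ngai and Nguyen for generalized equations in Banach spaces. The set-valued term has closed graph, and the partial linearization at the starting point is metrically regular. The proof consists of a geometric series and an induction along Heron's square-root iteration. It uses no stability theorem for metric regularity and no earlier error estimate. We obtain the same error bounds while assuming only a Lipschitz derivative, and regularity on a ball of radius $r$ instead of $4r$. The same method gives the local theorem of those authors and, for analytic maps, their two theorems of Smale's type.

## 1. Introduction

Kantorovich's theorem guarantees that Newton's method for an equation $f(x)=0$ converges, without assuming that a solution exists. It needs only data at the starting point and a Lipschitz constant for the derivative. Its optimal error bounds were studied by Gragg and Tapia [9], Pták [13], and Potra and Pták [12]. For analytic maps, Smale [15] replaced the Lipschitz constant by the higher derivatives at a single point. Wang [16] treated both theories by scalar majorants.

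Following Robinson's work on strong regularity [14], Josephy [11] analyzed Newton's method for variational inequalities. The iteration is

$$0\in f(x_n)+Df(x_n)(x_{n+1}-x_n)+F(x_{n+1}), \tag{1.1}$$

and it makes sense for any generalized equation

$$0\in f(x)+F(x), \tag{1.2}$$

where $f$ is smooth and $F$ is set-valued. Dontchev [5] proved local quadratic convergence under metric regularity. Ferreira and Silva [7] obtained a majorant theorem under strong regularity, and Cibulka, Dontchev, Preininger, Roubal and Veliov [4] gave Kantorovich-type results for a general scheme that also allows nonsmooth $f$.

The present paper concerns the main result of Adly, Ngai and Nguyen [2, Theorem 3.4], which gives the Gragg–Tapia bounds for (1.1) under metric regularity. Its proof transfers regularity from $Df(x_0)+F$ to each $Df(x_n)+F$ by a stability theorem from [1]. The transfer shrinks the region of regularity, and much of the proof is spent checking that the iterates and their residuals fit in the smaller regions.

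We avoid the transfer. Each subproblem (1.1) is solved by successive approximations with the one mapping $Df(x_0)+F$. No residual in this process exceeds the initial residual, and no point leaves the Kantorovich ball, so the original hypothesis applies throughout. The remaining induction rests on one algebraic identity.

The ingredients are classical. The successive approximations are those of Lyusternik and Graves [10]; set-valued forms appear in [6, 3], and Dontchev [5] used a set-valued contraction argument to solve Newton subproblems. An induction on the position and the residual together is used for equations in [8], and the scalar formulas are those of [9, 13]. Our contribution is to combine them so that the regularity region needs no further estimates.

Section 2 contains the notation and the lemma that produces a Newton step. Section 3 treats the theorems of Kantorovich's type. **The main theorem is Theorem 3.3, and its proof depends only on Section 2.** Section 4 derives the theorems of Smale's type, so that all four convergence theorems of [2] are covered.

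## 2. Preliminaries

Throughout, $X$ and $Y$ are Banach spaces, $U\subset X$ is open, $f:U\to Y$ is of class $C^1$, and $F:X\rightrightarrows Y$ has closed graph. We put $G=f+F$. The closed ball with center $x$ and radius $r$ is $\mathbb B[x,r]$, and $d(y,C)$ is the distance from $y$ to $C$, with $d(y,\emptyset)=\infty$.

We call $v$ a *Newton successor* of $w\in U$ if $0\in f(w)+Df(w)(v-w)+F(v)$. A *Newton sequence* is a sequence in $U$ satisfying (1.1). If it converges to $\xi\in U$, then $\xi$ solves (1.2), because the points $\big(x_{n+1},-f(x_n)-Df(x_n)(x_{n+1}-x_n)\big)$ of the graph of $F$ converge to $(\xi,-f(\xi))$.

Write $E(w,v)=f(v)-f(w)-Df(w)(v-w)$. By definition,

$$E(w,v)\in G(v)\quad\text{if } v\in U \text{ is a Newton successor of } w. \tag{2.1}$$

If $Df$ is Lipschitz with constant $L$ on the segment $[w,v]\subset U$, integration along that segment gives

$$\|E(w,v)\|\le \tfrac L2\|v-w\|^2. \tag{2.2}$$

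**Definition 2.1.** A mapping $\Phi:X\rightrightarrows Y$ is *metrically regular on $W\subset X\times Y$ with modulus $\kappa>0$* if

$$d\big(z,\Phi^{-1}(y)\big)\le\kappa\, d\big(y,\Phi(z)\big)\quad\text{for all }(z,y)\in W.$$

As in [2], $\operatorname{reg}(\Phi,x,r,s)$ denotes the infimum of the moduli on the set

$$V(\Phi,x,r,s)=\{(z,y):\ \|z-x\|\le r,\ d(y,\Phi(z))<s\}.$$

**Lemma 2.2.** *Let $A:X\to Y$ be bounded and linear, and let $\Phi=A+F$ be metrically regular on $W$ with a modulus $\kappa<\tau$. Fix $w\in U$ and put*

$$g(z)=Az-f(w)-Df(w)(z-w).$$

*Suppose that $u\in X$, $m\in(0,1]$ and $\delta\ge0$ satisfy*

- (a) $\tau\|Df(w)-A\|\le 1-m$;
- (b) $\tau\, d(g(u),\Phi(u))\le m\delta$;
- (c) *$(z,g(z))\in W$ whenever $\|z-u\|\le\delta$ and $\tau\, d(g(z),\Phi(z))\le m\delta$.*

*Then $w$ has a Newton successor in $\mathbb B[u,\delta]$.*

**Proof.** Put $q=1-m$ and $z_0=u$. Suppose that $z_k$ satisfies

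$$\|z_k-u\|\le(1-q^k)\delta,\qquad \tau\, d\big(g(z_k),\Phi(z_k)\big)\le q^km\delta, \tag{2.3}$$

as $z_0$ does by (b). By (c) and $\kappa<\tau$, there is $z_{k+1}$ with

$$g(z_k)\in\Phi(z_{k+1}),\qquad \|z_{k+1}-z_k\|\le q^km\delta.$$

(If $d(g(z_k),\Phi(z_k))=0$, take $z_{k+1}=z_k$, since $\Phi(z_k)$ is closed.) By (a),

$$\tau\, d\big(g(z_{k+1}),\Phi(z_{k+1})\big)\le\tau\|g(z_{k+1})-g(z_k)\|\le q^{k+1}m\delta,$$

so (2.3) holds for $k+1$. Thus $(z_k)$ converges to some $v\in\mathbb B[u,\delta]$. Since $\Phi$ has closed graph, $g(v)\in\Phi(v)$. This says that $v$ is a Newton successor of $w$. □

When $u=w$, the distance in (b) is the residual $d(0,G(w))$.

## 3. Theorems of Kantorovich's type

We begin with the local result, which contains [2, Theorem 3.1]. It is not needed for the main theorem.

**Theorem 3.1.** *Let $\xi$ solve (1.2), and let $Df$ be Lipschitz with constant $L$ on $\mathbb B[\xi,r]\subset U$, where $r>0$. Put $\bar y=Df(\xi)\xi-f(\xi)$. Suppose that $\Phi=Df(\xi)+F$ is metrically regular on $\mathbb B[\xi,r]\times\mathbb B[\bar y,\rho]$ with modulus $\tau$, and that $2\tau Lr<1$. Then every $x_0$ with $\|x_0-\xi\|\le\min\{r,\tau\rho\}$ starts a Newton sequence converging to $\xi$, with*

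$$\|x_{n+1}-\xi\|\le\frac1{2r}\|x_n-\xi\|^2 .$$

*The inequality is strict whenever $x_n\ne\xi$.*

The strict inequality stated in [2] must also be read with the proviso $x_n\ne\xi$. For the proof, we center Lemma 2.2 at the solution.

**Lemma 3.2.** *Let $\xi\in U$ solve (1.2), and define $\Phi,\bar y$ as above. Let $\Phi$ be metrically regular on $\mathbb B[\xi,r]\times\mathbb B[\bar y,\rho]$ with a modulus less than $\tau'$. Suppose that $w\in U$, $m\in(0,1]$ and $0\le\delta\le\min\{r,\tau'\rho\}$ satisfy*

$$\tau'\|Df(w)-Df(\xi)\|\le1-m,\qquad \tau'\|E(w,\xi)\|\le m\delta.$$

*Then $w$ has a Newton successor in $\mathbb B[\xi,\delta]$.*

**Proof.** Apply Lemma 2.2 with $\tau'$, $A=Df(\xi)$ and $u=\xi$. Condition (b) holds because $\bar y\in\Phi(\xi)$ and $g(\xi)-\bar y=E(w,\xi)$. For $\|z-\xi\|\le\delta$ we have $\tau'\|g(z)-\bar y\|\le(1-m)\delta+m\delta\le\tau'\rho$, which gives (c). □

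**Proof of Theorem 3.1.** Choose $\tau'>\tau$ with $2\tau'Lr<1$. Suppose $e=\|x_n-\xi\|\le\min\{r,\tau\rho\}$. By (2.2), Lemma 3.2 applies to $w=x_n$ with $m=1/2$ and

$$\delta=\tau'Le^2\le e^2/(2r)\le e/2.$$

The first inequality is strict if $e>0$. The theorem follows by induction. □

We now state the main theorem.

**Theorem 3.3.** *Let $\alpha\in(0,1]$ and $r,s,\tau>0$, and let $Df$ be Lipschitz with constant $L$ on $\mathbb B[x,r]\subset U$. Put*

$$\Phi=Df(x)+F,\qquad \beta=\tau\, d(0,G(x)),\qquad \eta=\frac1{1+\sqrt{1-\alpha}},$$

*and assume that*

1. $\tau>\operatorname{reg}(\Phi,x,r,s)$,
2. $d(0,G(x))<s$,
3. $2\beta\tau L\le\alpha$,
4. $2\eta\beta\le r$.

*Then some Newton sequence with $x_0=x$ converges to a solution $\xi$ of (1.2) with $\|x-\xi\|\le2\eta\beta\le r$, and satisfies, for all $n\ge0$,*

$$\|x_n-\xi\|\le\frac{4\sqrt{1-\alpha}}{\alpha}\,\frac{\theta^{2^n}}{1-\theta^{2^n}}\,\beta,\quad \theta=\frac{1-\sqrt{1-\alpha}}{1+\sqrt{1-\alpha}},\qquad\text{if }\alpha<1, \tag{3.1}$$

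$$\|x_n-\xi\|\le2^{1-n}\beta\qquad\text{if }\alpha=1. \tag{3.2}$$

**Proof.** If $\beta=0$, then $x$ is a solution and we take $x_n=x$. Otherwise put $K=\alpha/(2\beta)\ge\tau L$ and $c=\sqrt{1-\alpha}$, so that $(1-c)/K=2\eta\beta\le r$. Consider Heron's iteration for the square root $c$:

$$m_0=1,\qquad m_{n+1}=\frac12\Big(m_n+\frac{c^2}{m_n}\Big),\qquad \delta_n=\frac{m_n-m_{n+1}}K .$$

It satisfies

$$m_{n+1}\pm c=\frac{(m_n\pm c)^2}{2m_n},\qquad m_n^2-c^2=2Km_n\delta_n,\qquad m_{n+1}^2-c^2=K^2\delta_n^2. \tag{3.3}$$

The first two formulas restate the definitions, and the third follows by multiplying the two cases of the first. In particular, $c<m_{n+1}<m_n\le1$.

We construct a Newton sequence such that

$$K\|x_n-x\|\le1-m_n,\qquad 2K\tau\, d(0,G(x_n))\le m_n^2-c^2. \tag{3.4}$$

Both inequalities hold for $x_0=x$. Given $x_n$, apply Lemma 2.2 with

$$A=Df(x),\quad W=V(\Phi,x,r,s),\quad u=w=x_n,\quad m=m_n,\quad \delta=\delta_n.$$

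The two inequalities in (3.4) give (a) and (b), respectively. Condition (c) holds because

$$\|x_n-x\|+\delta_n\le\frac{1-m_{n+1}}K\le r,\qquad m_n\delta_n\le\frac{1-c^2}{2K}=\beta<\tau s. \tag{3.5}$$

We obtain a Newton successor $x_{n+1}\in\mathbb B[x_n,\delta_n]$. It satisfies the first inequality of (3.4) by (3.5). It satisfies the second by (2.1), (2.2) and (3.3):

$$2K\tau\, d(0,G(x_{n+1}))\le K^2\delta_n^2=m_{n+1}^2-c^2.$$

This completes the induction.

The bounds $\|x_{n+1}-x_n\|\le(m_n-m_{n+1})/K$ telescope. Hence $(x_n)$ converges to a point $\xi\in\mathbb B[x,r]$, which solves (1.2), and

$$\|x_n-\xi\|\le\frac{m_n-c}{K}=\frac{2\beta}{\alpha}(m_n-c).$$

For $n=0$ the right side is $2\eta\beta$. If $c=0$, then $m_n=2^{-n}$, which gives (3.2). If $c>0$, the first formula in (3.3) gives $(m_n-c)/(m_n+c)=\theta^{2^n}$. Thus $m_n-c=2c\,\theta^{2^n}/(1-\theta^{2^n})$, which gives (3.1). □

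**Remark 3.4.** Theorem 3.4 of [2] has the same conclusions. It assumes that $f$ is $C^2$, takes $L=\sup_{\mathbb B[x,r]}\|D^2f\|$, and requires $\tau>\operatorname{reg}(\Phi,x,4r,s)$ in condition 1. Since $V(\Phi,x,r,s)\subset V(\Phi,x,4r,s)$, it is a special case of Theorem 3.3, including the critical value $\alpha=1$.

**Remark 3.5.** The numbers $(1-m_n)/K$ form Kantorovich's majorizing sequence, which is also used in [2]. Three parts of the proof in [2] are no longer needed:

- the stability theorem [1, Theorem 6.2], which divides the radius by four and replaces $s$ by $\min\{s,4r/(5\tau_n)\}$, where $\tau_n=\tau/m_n$;
- the two-sided estimates for the majorizing sequence, quoted from [9];
- the case analysis showing that each residual lies below both terms of that minimum.

Lemma 2.2 and the lines (3.3) and (3.5) replace them. The proof in [7] also transfers regularity to the successive linearizations, through an implicit function theorem and a perturbation lemma. It assumes strong regularity, together with conditions on the radii produced by that lemma.

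## 4. Theorems of Smale's type

In this section $f$ is analytic on $U$. We put

$$\gamma(\tau,f,z)=\sup_{k\ge2}\Big(\tau\,\frac{\|D^kf(z)\|}{k!}\Big)^{1/(k-1)},\qquad \psi(t)=2t^2-4t+1.$$

The first theorem contains [2, Theorem 4.2], where $\varepsilon$ is restricted to a smaller interval.

**Theorem 4.1.** *Let $\xi\in U$ solve (1.2), and put $\bar y=Df(\xi)\xi-f(\xi)$. Let $Df(\xi)+F$ be metrically regular on $\mathbb B[\xi,r]\times\mathbb B[\bar y,\rho]$ with modulus $\tau$. Put $\gamma=\gamma(\tau,f,\xi)$ and $a=(3-\sqrt7)/2$, so that $\psi(a)=2a$. Suppose that $0<\varepsilon\le\min\{r,\tau\rho\}$ and $\mathbb B[\xi,\varepsilon]\subset U$. Then every $x_0\in\mathbb B[\xi,\varepsilon]$ with $\gamma\|x_0-\xi\|<a$ starts a Newton sequence satisfying*

$$\|x_{n+1}-\xi\|\le\frac{\gamma}{\psi(a)}\|x_n-\xi\|^2\le\frac12\|x_n-\xi\|.$$

In place of (2.2), we use Taylor's formula

$$E(w,v)=\int_0^1(1-\sigma)\,D^2f\big(w+\sigma(v-w)\big)(v-w)^2\,d\sigma \tag{4.1}$$

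and the following standard estimates (compare [15, 16]).

**Lemma 4.2.** *Let $\mathbb B[z,r]\subset U$ and $\gamma(\tau,f,z)\le\gamma<\infty$, and put $p(t)=\gamma t^2/(1-\gamma t)$. If $\|v-z\|\le t\le r$ and $\gamma t<1$, then*

$$\tau\|Df(v)-Df(z)\|\le p'(t)=1-\frac{\psi(\gamma t)}{(1-\gamma t)^2},\qquad \tau\|D^2f(v)\|\le p''(t)=\frac{2\gamma}{(1-\gamma t)^3}.$$

**Proof.** For $k\ge2$ we have $\tau\|D^kf(z)\|/k!\le\gamma^{k-1}$. So the Taylor series at $z$ converges on the open ball of radius $\min\{r,1/\gamma\}$, where $1/0=\infty$. Its sum equals $f$ there, by the identity theorem along rays from $z$. Differentiate termwise and compare with $p(t)=\sum_{k\ge2}\gamma^{k-1}t^k$. The case $\|v-z\|=r$ follows by continuity. □

**Proof of Theorem 4.1.** Put $e_0=\|x_0-\xi\|$. Since $\psi$ is positive and strictly decreasing on $[0,a]$, there is $\lambda>1$ with

$$\lambda\gamma e_0<a,\qquad \lambda\psi(a)\le\psi(\lambda\gamma e_0).$$

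Let $\tau'=\lambda\tau$. As $\gamma(\tau',f,\xi)\le\lambda\gamma$, Lemma 4.2 applies on $\mathbb B[\xi,\varepsilon]$ with the constants $\tau'$ and $\lambda\gamma$.

Suppose $e=\|x_n-\xi\|\le e_0$, and put

$$\nu=\lambda\gamma e,\qquad m=\frac{\psi(\nu)}{(1-\nu)^2}\in(0,1],\qquad \delta=\frac{\lambda\gamma e^2}{\psi(\nu)}\le\frac{\gamma e^2}{\psi(a)}\le\frac e2 .$$

Lemma 4.2 and (4.1) give $\tau'\|Df(x_n)-Df(\xi)\|\le1-m$ and

$$\tau'\|E(x_n,\xi)\|\le\int_0^e t\,p''(t)\,dt=\frac{\lambda\gamma e^2}{(1-\nu)^2}=m\delta.$$

Lemma 3.2 provides $x_{n+1}\in\mathbb B[\xi,\delta]$, and the theorem follows by induction. □

For the $\alpha$-theorem, we repeat the induction of Theorem 3.3 with Wang's majorant [16], whose better constant is noted in [2, Remark 4.12].

**Theorem 4.3.** *Let $0<\alpha\le3-2\sqrt2$, $r,s,\tau>0$ and $\mathbb B[x,r]\subset U$. Put*

$$\Phi=Df(x)+F,\qquad \beta=\tau\, d(0,G(x)),\qquad \eta=\frac{1+\alpha-\sqrt{\alpha^2-6\alpha+1}}{4\alpha},$$

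*and assume that*

1. $\tau>\operatorname{reg}(\Phi,x,r,s)$,
2. $d(0,G(x))<s$,
3. $\eta\beta\le r$,
4. $\beta\,\gamma(\tau,f,x)\le\alpha$.

*Then some Newton sequence with $x_0=x$ converges to a solution $\xi$ of (1.2) with $\|x-\xi\|\le\eta\beta$. If moreover $\alpha\le2/15$, this sequence satisfies*

$$\|x_0-\xi\|\le\tfrac54\beta,\qquad \|x_n-\xi\|\le2^{-n}\,2^{1-2^n}\beta\quad(n\ge1). \tag{4.2}$$

**Proof.** As before, we may assume $\beta>0$. Put $\gamma=\alpha/\beta$, take $p$ from Lemma 4.2, and let

$$h(t)=\beta-t+p(t)=\frac{2\gamma t^2-(1+\alpha)t+\beta}{1-\gamma t},\qquad 0\le t<1/\gamma.$$

This function is strictly convex, $h(0)=\beta$, and its first zero is $t^*=\eta\beta<1/\gamma$. For $0\le t<t^*$, convexity gives $0<h(t)<-h'(t)(t^*-t)$. Hence the recursion

$$t_0=0,\qquad m_n=-h'(t_n)\in(0,1],\qquad \delta_n=h(t_n)/m_n,\qquad t_{n+1}=t_n+\delta_n$$

defines an increasing sequence in $[0,t^*)$. Its limit is $t^*$, since $h(t_n)\le\delta_n\to0$.

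Suppose that $\|x_n-x\|\le t_n$ and $\tau\, d(0,G(x_n))\le h(t_n)$, as holds for $x_0=x$. Apply Lemma 2.2 as in the proof of Theorem 3.3. Condition (a) follows from Lemma 4.2, and (b) is the residual bound. Condition (c) follows from $t_{n+1}\le r$ and $h(t_n)\le\beta<\tau s$. We obtain $x_{n+1}\in\mathbb B[x_n,\delta_n]\subset\mathbb B[x,t_{n+1}]$. By (2.1), (4.1) and Lemma 4.2,

$$\tau\, d(0,G(x_{n+1}))\le\int_0^1(1-\sigma)h''(t_n+\sigma\delta_n)\,\delta_n^2\,d\sigma=h(t_{n+1})-h(t_n)-h'(t_n)\delta_n=h(t_{n+1}).$$

This completes the induction. By telescoping, $(x_n)$ converges to a solution $\xi$, and $\|x_n-\xi\|\le e_n:=t^*-t_n$.

Now let $\alpha\le2/15$. Then $5\gamma\beta/4\le1/6$, so $h(5\beta/4)\le0$. Thus $t^*\le5\beta/4$ and, since $t_1=\beta$, also $e_1\le\beta/4$. On $[0,t^*]$ we have $\gamma t\le1/6$, whence $h''\le2\gamma(6/5)^3$ and $-h'\ge14/25$. Expanding $h(t^*)=0$ about $t_n$ gives, for some $\zeta\in(t_n,t^*)$,

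$$e_{n+1}=\frac{h''(\zeta)}{2m_n}\,e_n^2\le\frac{108}{35}\,\gamma e_n^2\le\frac{e_n^2}{2\beta}.$$

Therefore $e_n\le2\beta\,8^{-2^{n-1}}$ for $n\ge1$. Since $2^{n-1}\ge n$, this proves (4.2). □

**Remark 4.4.** Theorem 4.7 of [2] takes $\alpha=0.1307169\ldots<2/15$ and assumes regularity with radius $4r$. Besides $\|x-\xi\|\le\eta\beta$, it asserts that

$$\|x_n-\xi\|\le C\,\psi(\alpha)^n\,2^{1-2^n}\beta,\qquad C=\sum_{k\ge0}2^{1-2^k}.$$

This follows from (4.2), because $C>3/2$ and $\psi(\alpha)\ge\psi(2/15)=113/225>1/2$.

## 5. Concluding remarks

The four convergence theorems of [2] all follow from Lemma 2.2. It is centered at the current iterate for the semilocal theorems and at the solution for the local ones. It plays the part of the Neumann series in the classical theory, so the set-valued Kantorovich theorem needs the same two steps as the single-valued one. As in [2], the results assert that a suitable Newton sequence exists. Metric regularity alone gives neither uniqueness of the solution nor convergence of every sequence satisfying (1.1).
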